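# The Memory Cost of Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative learner must improve on a baseline policy without falling behind it. Importance sampling gives such learners a regret that does not depend on the number of states, but it does so by storing every trajectory. We determine how much of this storage is needed. Consider $S$ states, $A$ actions, a constant horizon, and a policy class of quasi-polynomial size with bounded importance weights. Regret $\widetilde O(\sqrt K)$ over $K$ episodes, with no loss against the baseline, takes $\widetilde\Theta(\min\{K,SA\})$ bits. A learner that only runs policies from the class needs $\widetilde\Theta(\min\{K,S^2A\})$ bits, the size of the data or of the model. Model-free conservative policy optimization is therefore possible, but only by leaving the policy class. We also show that safety itself can create the need for memory. On an explicit family of problems, the optimal regret with $M$ bits and conservative level $\alpha$ is $\widetilde\Theta(\sqrt K+\min\{1/\alpha,K/\sqrt M\})$.

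## 1 Introduction

Many applications of Reinforcement Learning (RL) already have a working *baseline policy*, and learning is acceptable only if performance stays close to it. Conservative exploration [2, 3] makes this precise: the cumulative value of the learner must always be at least a fraction $1-\alpha$ of that of the baseline. The first algorithm for MDPs [3] checks this condition with an estimated transition model.

Daoudi et al. [1] asked whether the model can be avoided. Their algorithm, COPTIMIST, searches a policy class $\Pi$ and evaluates candidates by importance sampling. The appeal of this approach is that the size of $\Pi$ replaces the size of the MDP in the regret. The authors note, however, that it keeps all its samples, and that Q-learning, which keeps none, gives no counterfactual estimate of other policies.

In the usual definition [6, 7], an algorithm is *model-free* if its memory is of smaller order than the $S^2AH$ numbers in a model with horizon $H$. A full replay buffer does not qualify, since the empirical model can be read off it. The question of [1] thus remains in the following form:

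*How much must a conservative learner remember in order to keep the guarantees of importance sampling?*

We answer it up to logarithmic factors. Suppose that the horizon and the importance weights are bounded by constants and that $\log|\Pi|$ is polylogarithmic. Then regret $\widetilde O(\sqrt K)$ at level $\alpha=0$ has the following memory cost.

| The learner may run | Bits necessary and sufficient | Upper bound | Lower bound |
|---|---|---|---|
| any policy | $\min\{K,SA\}$ | Thm. 3.1, Prop. 3.2 | Thm. 4.1(i) |
| only policies in $\Pi$ | $\min\{K,S^2A\}$ | Prop. 3.2 | Thm. 4.1(ii) |

The first row comes from a model-free algorithm whose regret depends only logarithmically on $S$ and $A$, and whose every policy is at least as good as the baseline. The second row shows that no algorithm that stays inside $\Pi$, as COPTIMIST does, can match it. With memory the size of a Q-table, such an algorithm loses a factor $\sqrt S$ in regret once $K\ge S^2A$. Finally, Thm. 4.2 gives a tight trade-off between regret, memory and $\alpha$ on a family with a large state space.

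**Related Work.** Regret bounds for conservative bandits and MDPs appear in [2, 3, 4, 5]. A baseline that covers the other policies permits safe improvement with little or no slack [12, 13], and our acceptance test is that of [12]. Importance sampling algorithms with state-independent regret keep all trajectories [1, 10] or one weight per policy [11]. None of these works studies memory.

When the comparator is the optimal policy, model-free algorithms attain the minimax regret for large $K$ [8]. The separation in [9] restricts how states are accessed and does not concern space. We know of no earlier polynomial separation between model-free and model-based learning in tabular MDPs under the space definition. Our algorithm combines pessimistic value iteration [14], value functions as control variates [15], and prioritized replay [16]. The new observation is that a small buffer suffices unless the critic's own policy already beats the whole class.

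Our lower bounds rest on a streaming bound for $K$ noisy samples from a domain of size $Z$. Bounds of this kind are known in two regimes. For learning parity with noise, the optimal memory bound conjectured in [18] was recently proved [19, 20], for $K$ below $\sqrt Z$. The term $K/\sqrt M$ in our results reflects the same phenomenon, and those papers have sharper logarithmic factors. For weak signals, communication arguments bound the product of memory and sample size [21, 22]. Lemma B.2 covers every ratio $K/Z$ and also allows chosen queries. It uses the truncation idea of Raz [17] and Maurey's empirical method, as applied in [23].

## 2 Notation

We consider an MDP with horizon $H$, initial state $s_1$, and at most $S$ states and $A$ actions per stage. Rewards are random and lie in $\{0,1/H\}$, so returns lie in $[0,1]$. Rewards in $[0,1/H]$ reduce to this case by randomized rounding. A policy $\pi$ induces a law $q_\pi$ on trajectories $\tau$ and has value $J(\pi)$. A *cell* is a triple $c=(h,s,a)$, and $q_\pi(c)$ is the probability of visiting it.

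The learner is given a finite class $\Pi$ of Markov policies, a baseline $\pi_b\in\Pi$ and, as in [1], the value $J(\pi_b)$. It runs a policy $\pi_k$ in episode $k$. Its regret is $R(K)=\sum_{k\le K}(J^\star-J(\pi_k))$, where $J^\star=\max_{\pi\in\Pi}J(\pi)$. The conservative condition at level $\alpha\in[0,1]$ is
$$\sum_{l\le k}J(\pi_l)\ge(1-\alpha)\,k\,J(\pi_b)\qquad\text{for all }k\le K.\tag{1}$$
An algorithm is *proper* if $\pi_k\in\Pi$ always holds.

An *$M$-bit algorithm* carries only a state $W_k\in\{0,1\}^M$ between episodes. The policy $\pi_k$ is a function of $W_{k-1}$, and $W_k$ is a function of $W_{k-1}$ and $\tau_k$. Both functions may depend on $k$, on the inputs and on a free random seed. Computation is not charged. The notation $\widetilde O$ hides powers of $\log(SAHK/\delta)$, where $\delta$ is the failure probability.

## 3 Model-Free Conservative Policy Optimization

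Fix functions $V_1,\dots,V_H$ and set $V_{H+1}=0$. Let $\Delta_h=r_h+V_{h+1}(s_{h+1})-V_h(s_h)$ be the temporal difference, and let $\Delta(c)$ be its mean in cell $c$. By telescoping,
$$J(\pi)=V_1(s_1)+\sum_c q_\pi(c)\,\Delta(c).\tag{2}$$
The table $\Delta$ has $SAH$ entries and can be averaged over $n$ episodes without storing them. The weights $q_\pi(c)$ are the expensive part, because they depend on the model. If $\Delta$ is small, however, crude estimates of these weights are enough.

A pessimistic critic makes the positive part of $\Delta$ of order $\sqrt{SA/n}$ on average. If the negative part is much larger under a nearly best policy of $\Pi$, then the critic's greedy policy beats the whole class and learning can stop. Otherwise $|\Delta|$ is of order $\sqrt{SA/n}$, and about $SA$ well-chosen trajectories estimate (2) to accuracy $n^{-1/2}$.

Alg. 1 implements this idea. Let $v$ bound the importance weights (Asm. 1), and set
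$$\ell=\ln\frac{20SAHK}{\delta},\qquad \Lambda=\ell+\ln|\Pi|,\qquad e_n=8H\sqrt{\frac{v\ell\Lambda}{n}},$$
$$\rho_n=23H\ell\sqrt{\frac{SA}{n}}+4e_n,\qquad \kappa_n=\frac{v\rho_n}{H^2}.$$
The buffer holds at most $B=2n\kappa_n\rho_n$ trajectories, a number that does not depend on $n$. A *batch* consists of $n$ fresh episodes of the current policy $\mu$.

**Algorithm 1** Conservative Prioritized Replay

Set $\mu=\pi_b$, $U=1$ and $n=\lceil v\Lambda\rceil$. Repeat the following epoch until $K$ episodes have been played.

1. *Critic.* For $h=H,\dots,1$, run a batch. For each cell $c=(h,s,a)$ visited $n_c\ge1$ times, let $\widehat Q(c)$ be the average of $r_h+V_{h+1}(s_{h+1})$. Set $V_h(s)=\max\{0,\max_a(\widehat Q(c)-\sqrt{\ell/n_c})\}$, rounded down to a multiple of $1/n$. Let $g_h(s)$ attain the inner maximum. If $s$ was not visited, $V_h(s)=0$ and $g_h(s)$ is arbitrary.
2. *Exit.* If $V_1(s_1)\ge U$, run $g$ in all remaining episodes.
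3. *Table.* Run a batch and store, for each visited cell, the average $\widehat\Delta(c)$ of the temporal difference. Define the score $Y(\tau)=\sum_hY_h$. Here $Y_h=\widehat\Delta(c_h)$ if the $h$-th cell $c_h$ of $\tau$ has a stored average, and $Y_h=\Delta_h$ otherwise.
4. *Buffer.* Run a batch. Keep each trajectory with probability $p(\tau)=\min\{1,\kappa_n|Y(\tau)|\}$ while there is room.
5. *Update.* Let $\hat\pi\in\Pi$ maximize
$$\widehat J(\pi)=V_1(s_1)+\frac1n\sum_{\tau\text{ kept}}\frac{q_\pi(\tau)}{q_\mu(\tau)}\,\frac{Y(\tau)}{p(\tau)}.$$
Set $U=\widehat J(\hat\pi)+e_n$, rounded up to a multiple of $1/n$. Set $\mu=\hat\pi$ if $\widehat J(\hat\pi)-e_n\ge J(\pi_b)$, and $\mu=\pi_b$ otherwise. Clear the tables and the buffer, and double $n$.

The ratio $q_\pi/q_\mu$ is a product of ratios of action probabilities, so computing it needs no model.

### 3.1 Theoretical Guarantees

**Assumption 1.** *There is a known $v$ such that $q_\pi(\tau)\le v\,q_{\pi'}(\tau)$ for all $\pi,\pi'\in\Pi$ and all $\tau$.*

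This is the order-$\infty$ version of the Rényi assumption of [1]. For a finite MDP and a finite class, either divergence is finite exactly when the other is, although $v$ can be much larger.

**Theorem 3.1.** *Under Asm. 1, Alg. 1 uses $\widetilde O(vSAH+v^2H\log|\Pi|)$ bits. With probability at least $1-\delta$, it satisfies $J(\pi_k)\ge J(\pi_b)$ for every $k\le K$, and*
$$R(K)\le120\sqrt{H^3v\ell\Lambda K}.$$

In particular, (1) holds with $\alpha=0$. The memory grows only polylogarithmically with $K$, and the regret has no term polynomial in $S$ or $A$. The algorithm leaves $\Pi$ only in Step 2. Staying inside $\Pi$ is possible with more memory.

**Proposition 3.2.** *Under Asm. 1, a proper algorithm has the same safety and regret guarantees with $\widetilde O(H\min\{K,S^2A\}+\log|\Pi|)$ bits. If its updates stop after the epoch of size $n$, it uses $\widetilde O(Hn+\log|\Pi|)$ bits, remains safe, and its regret bound increases by at most $3Ke_n$.*

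**Proof sketch.** Each epoch starts with $J^\star\le U\le J(\mu)+3e_n$. Pessimism bounds $\mathbb E_\mu Y^+$. If Step 2 does not exit, (2) bounds $\mathbb E_\mu Y$ from below. Together these give $\mathbb E_\mu|Y|\le\rho_n$. This one inequality controls both the size of the buffer and the variance of $\widehat J$. The details are in App. A.

## 4 Memory Lower Bounds

Let $L=\log(2SAK)$. The classes below have $\log|\Pi|=O(L^2)$ and satisfy Asm. 1 with $v\le9$, so they also satisfy the Rényi assumption of [1]. With enough memory, their regret is $\widetilde O(\sqrt K)$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold for all $K,M,S\ge1$ and even $A$.*

*(i) There is a class $\Pi$ for horizon $2$ with the following property. Suppose that an $M$-bit algorithm satisfies (1) at level $\alpha=0$, with probability at least $0.95$, in every MDP on the given state and action spaces. Then in some such MDP, with probability at least $3/4$,*
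$$R(K)\ge cL^{-5/2}\sqrt{K\min\{K,SA\}/M}.$$

*(ii) If $S\ge32$ is even, there is a class $\Pi$ for horizon $3$ such that every proper $M$-bit algorithm, conservative or not, has in some MDP, with probability at least $3/4$,*
$$R(K)\ge cL^{-5/2}\sqrt{K\min\{K,S^2A\}/M}.$$

These bounds complete the table in Sec. 1. For $S\ge K$, and hence for continuous state spaces, memory must grow almost linearly with the number of episodes. The sample storage of COPTIMIST is therefore unavoidable there.

In part (i), safety alone can be the cause. When $S=1$, a two-armed bandit algorithm has regret $\widetilde O(\sqrt K)$ on the hard instances with $O(\log K)$ bits, whereas a conservative learner needs $\widetilde\Omega(\min\{K,A\})$ bits. The next result interpolates between these two situations.

**Theorem 4.2.** *For every $K\ge4$ there are a class $\Pi$ and a family of MDPs, with $H=2$, $v=3$, $S,A=O(K^2)$ and $\log|\Pi|=O(\log^2K)$, with the following property. Let $\alpha\in[0,1]$ and $M\ge C\log^3K$, where $C$ is an absolute constant. Let $R^\star$ be the infimum of the numbers $R$ such that some $M$-bit algorithm satisfies both (1) and $R(K)\le R$, with probability at least $0.95$, in every MDP of the family. Then*
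$$R^\star=\widetilde\Theta\Big(\sqrt K+\min\Big\{\frac1\alpha,\ \frac K{\sqrt M}\Big\}\Big).$$

On this family, any two of optimal regret, zero slack and polylogarithmic memory can be had together, but not all three. A little slack and a little memory are worth no more than the better of the two.

**Proof sketch.** We hide a weak signal in the rewards or in the transitions, spread over $Z$ entries. Lemma B.2 shows that $M$ bits and $K$ episodes are then worth only about $M(1+K/Z)$ samples. For Thm. 4.1(i), a learner that is safe in every MDP is unlikely to leave the baseline before it has evidence of the signal. For Thm. 4.1(ii), the signal is a rank-one perturbation of the transition matrix, so $Z$ is of order $S^2A$. For Thm. 4.2 we add probing actions, which make learning easy but cost slack. The proofs are in App. B and C.

## 5 Conclusion

Conservative policy optimization can be model-free in the strict sense, and in the worst case it must leave its policy class to be so. The memory thresholds are tight in $K$, $S$ and $A$ up to logarithms. We have not shown that the dependence on $v$ and $H$ is optimal. The upper bound needs bounded weights, and it is open whether a bounded Rényi divergence of order two suffices. Like COPTIMIST, Alg. 1 maximizes over $\Pi$, and we make no claim about its running time.

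# Appendix

## A Regret Analysis of Algorithm 1

### A.1 Analysis of one epoch

**Lemma A.1.** *Suppose that an epoch starts with $\mu\in\Pi$, $n\ge v\Lambda$ and $U\le J(\mu)+3e_n$. With probability at least $1-11SAHe^{-\ell}$, we have $J(g)\ge V_1(s_1)$ and, if Step 2 does not exit, $|\widehat J(\pi)-J(\pi)|\le e_n$ for all $\pi\in\Pi$.*

*Proof.* Let $Q(c)=\mathbb E[r_h+V_{h+1}(s_{h+1})\mid c]$. By induction $0\le V_h\le(H-h+1)/H$. Hence $r_h+V_{h+1}\in[0,1]$, $|\Delta_h|\le1$ and $|Y|\le H$.

*Concentration in each cell.* Each cell is estimated twice, once in Step 1 and once in Step 3. In both cases $V_{h+1}$ is fixed before the batch starts. Given the stage-$h$ cells of the batch, the outcomes $(r_h,s_{h+1})$ are independent. The Hoeffding and Chernoff bounds show that, with probability at least $1-6SAHe^{-\ell}$, both batches satisfy the following for every cell:

- if $n_c\ge1$, the average is within $\sqrt{\ell/n_c}$ of its mean;
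- $\max\{n_c,1\}\ge nq_\mu(c)/(8\ell)$.

For $q_\mu(c)>0$, put $b(c)=\ell\sqrt{8/(nq_\mu(c))}$. Then $\sqrt{\ell/n_c}\le b(c)$ for visited cells, and $b(c)\ge1$ for unvisited cells. Also $b(c)\ge1/n$ always. By Cauchy–Schwarz,
$$\sum_cq_\mu(c)\,b(c)\le\beta:=H\ell\sqrt{8SA/n}.$$

*The critic.* We have $V_h(s)\le Q(h,s,g_h(s))$ at every state, so backward induction gives $J(g)\ge V_1(s_1)$. For a cell visited in Step 1, $V_h(s)\ge Q(c)-2b(c)-1/n$. For any other cell, $\Delta(c)\le1\le b(c)$. In both cases $\Delta(c)\le3b(c)$. The same case distinction in Step 3 gives $Y_h\le4b(c_h)$. Therefore
$$\mathbb E_\mu Y^+\le4\beta.\tag{3}$$
Here and below, expectations of $Y$ are over a fresh trajectory, with the tables fixed.

*The table.* By (2),
$$V_1(s_1)+\mathbb E_\pi Y-J(\pi)=\sum_{c:\,n_c\ge1}q_\pi(c)\big(\widehat\Delta(c)-\Delta(c)\big),$$
where the counts are those of Step 3. Fix $h$ and condition on the stage-$h$ cells of that batch. The stage-$h$ part of the sum consists of independent centered terms, whose squared ranges add up to at most
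$$\sum_c\frac{q_\pi(c)^2}{n_c}\le\frac{8\ell}n\sum_c\frac{q_\pi(c)^2}{q_\mu(c)}\le\frac{8v\ell}n.$$
Apply Hoeffding's inequality and a union bound over $h$ and $\pi$. Outside a further event of probability $2He^{-\ell}$,
$$|V_1(s_1)+\mathbb E_\pi Y-J(\pi)|\le H\sqrt{8v\ell\Lambda/n}\le e_n/2\qquad\text{for all }\pi\in\Pi.\tag{4}$$

*The scores are small.* Suppose that Step 2 does not exit. Then $V_1(s_1)<U\le J(\mu)+3e_n$, and (4) gives $\mathbb E_\mu Y\ge-4e_n$. With (3),
$$\mathbb E_\mu|Y|=2\,\mathbb E_\mu Y^+-\mathbb E_\mu Y\le8\beta+4e_n\le\rho_n.\tag{5}$$

*The buffer.* First ignore the capacity. By (5), the number of kept trajectories is binomial with mean at most $B/2$. It exceeds $B$ with probability at most $e^{-B/6}\le e^{-\ell}$.

The quantity $\widehat J(\pi)-V_1(s_1)$ is an average of $n$ independent copies of $X=\mathbf 1\{\text{kept}\}(q_\pi/q_\mu)Y/p$, with $X=0$ when $Y=0$. We have $\mathbb EX=\mathbb E_\pi Y$. Since $|Y|/p\le\max\{H,1/\kappa_n\}$, Asm. 1 and (5) give
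$$\mathbb EX^2\le vH^2+v^2\rho_n/\kappa_n=2vH^2,\qquad |X|\le\max\{vH,H^2/\rho_n\}\le H\sqrt{vn/\Lambda}.$$
The last step uses $n\ge v\Lambda$ and $\rho_n\ge4e_n$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-\ell}$, every such average is within $(2+\frac43)H\sqrt{v\Lambda/n}\le e_n/2$ of its mean. Together with (4), this proves the lemma. $\square$

### A.2 Proof of Theorem 3.1

The conclusion of Lemma A.1 holds in all epochs with probability at least $1-\delta$, provided that each epoch starts with
$$J(\mu)\ge J(\pi_b),\qquad J^\star\le U\le J(\mu)+3e_n.\tag{6}$$
This holds initially, because $e_n\ge1$ in the first epoch. Suppose it holds in an epoch that reaches Step 5. The new $U$ is at least $J^\star$. Whichever way the test goes, the new $\mu$ satisfies $J(\mu)\ge\max\{J(\pi_b),\widehat J(\hat\pi)-e_n\}$. Thus $U-J(\mu)\le2e_n+1/n\le3e_{2n}$, and (6) holds in the next epoch.

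If Step 2 exits, then $J(g)\ge U\ge J^\star\ge J(\pi_b)$. All later episodes are safe and have nonpositive regret. Any other episode $k$ runs $\mu$ in an epoch with $k\le2(H+2)n\le6Hn$. It is safe, and its regret is at most $3e_n\le24\sqrt{6H^3v\ell\Lambda/k}$. Summing over $k$ gives the regret bound.

The tables hold $O(SAH)$ integers of $O(\ell)$ bits, since all summands are multiples of $1/(nH)$. The buffer holds $B=O(v\ell^2SA+v^2\ell\Lambda)$ trajectories of $O(H\ell)$ bits each. The policy $\mu$ takes $\lceil\log_2|\Pi|\rceil$ bits. $\square$

### A.3 Proof of Proposition 3.2

Delete Steps 1–3. Take $V=0$, let $Y$ be the return, and keep every trajectory. Then $0\le X\le v$ and $\mathbb EX^2\le v$, so Bernstein's inequality again gives accuracy $e_n$. The proof of (6) and of the regret bound is unchanged. If updates stop after the epoch of size $n$, each later episode is safe and costs at most $3e_n$.

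The probability of a batch depends only on its counts of tuples $(h,s,a,r,s')$. Given these counts, the batch is therefore uniform among the sequences of trajectories that produce them. The algorithm may store the counts alone and redraw a batch from this law in Step 5. This leaves the law of its decisions unchanged and takes $\widetilde O(S^2AH)$ bits. $\square$

## B A Streaming Lower Bound

### B.1 Codes

Let $\mathcal Z$ be a set of size $Z$, and let $d$ be the least even integer with $d\ge\max\{100,5\log_2(KZ)\}$. We write $\mathrm{av}$ for a uniform average. A *code* is a family of functions $\phi_x:\mathcal Z\to\{\pm1\}$, indexed by a set $\mathcal X$ of size at most $2^{2d^2}$, such that $\mathrm{av}_x\,\phi_x(z)\phi_x(z')=0$ for $z\ne z'$ and
$$\Big(\mathrm{av}_x\Big|\sum_zu_z\phi_x(z)\Big|^d\Big)^{1/d}\le d\,\|u\|_2\qquad\text{for all }u\in\mathbb R^{\mathcal Z}.\tag{7}$$
The first property implies
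$$\mathrm{av}_x\big|\mathrm{av}_z\,f(z)\phi_x(z)\big|\le Z^{-1/2}\qquad\text{for all }f:\mathcal Z\to[-1,1].\tag{8}$$

For the *basic family*, embed $\mathcal Z$ in $\mathbb F_{2^d}$ and let $x$ range over polynomials of degree less than $d$. Let $\phi_x(z)$ be $-1$ raised to the first bit of $x(z)$. A *product family* has the form $\phi_x(i,j)=\psi_x(i)\chi_x(j)$. Here $\psi$ and $\chi$ are basic families with the same $d$, indexed by the two components of $x$.

**Lemma B.1.** *Basic families and product families are codes.*

*Proof.* For uniform $x$, the signs of a basic family are $d$-wise independent. The size and orthogonality conditions follow in both cases. Since $d$ is even, Khintchine's inequality gives (7) for a basic family, with $\sqrt d$ in place of $d$. For a product family, apply this first to $\chi$, then use Minkowski's inequality in $L^{d/2}$, and then apply it to $\psi$:
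$$\Big\|\sum_{i,j}u_{ij}\psi(i)\chi(j)\Big\|_d^2\le d\,\Big\|\sum_j\Big(\sum_iu_{ij}\psi(i)\Big)^2\Big\|_{d/2}\le d^2\sum_{i,j}u_{ij}^2.\qquad\square$$

### B.2 The streaming lemma

A *stream learner* has an $M$-bit state $W_t$ and runs for $K$ steps. In step $t$ it either receives a uniform $z_t\in\mathcal Z$ or makes a *query*, in which it chooses $z_t$. This decision depends on $W_{t-1}$. It then sees a sign $y_t$ with mean $\epsilon\phi_x(z_t)$ and updates its state. The hidden index $x$ is uniform. We write $\mathbb P,\mathbb E$ for this process, and $\mathbb P_0,\mathbb E_0$ for the process in which the $y_t$ are independent fair signs.

**Lemma B.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that the learner always makes at most $m$ queries and that*
$$\epsilon^2\big(M(1+K/Z)+m\big)\le c_0d^{-5}.$$
*Then for every $k\le K$ and every function $f$ with values in $[0,1]$, possibly depending on the seed,*
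$$\mathbb Ef(W_k,x)\le2\,\mathbb E_0f(W_k,x)+2^{-d/2}.$$

*Proof.* Fix the seed. The letter $C$ denotes absolute constants.

*Step 1: truncated likelihood ratios.* Define $L_0=1$ and
$$\widetilde L_t(x)=\mathbb E_0\big[L_{t-1}(x)(1+\epsilon y_t\phi_x(z_t))\mid W_t\big],\qquad L_t=\widetilde L_t\,\mathbf 1\{\widetilde L_t\le2\}.$$
These are functions of $(W_t,x)$, and $0\le\widetilde L_t\le4$. Say that $x$ is *exposed* at the first $t$ with $\widetilde L_t(x)>2$. By induction on $t$,
$$\mathbb P(W_t=w,\ x\text{ not exposed before }t\mid x)=\mathbb P_0(W_t=w)\,\widetilde L_t(w,x).$$
Runs on which $x$ is not exposed by step $k$ thus contribute at most $2\,\mathbb E_0f$ to $\mathbb Ef$. It remains to show that exposure has probability at most $2^{-d/2}$.

*Step 2: reduction to a sum under $\mathbb P_0$.* Fix $k$. Let $F=\{x:\widetilde L_k(x)>2\}$ and $\gamma=|F|/|\mathcal X|$. The set $F$ is a function of $W_k$, so it takes at most $2^M$ values. Exposure at step $k$ has probability
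$$P_k=\mathbb E_0\,\mathrm{av}_x[\widetilde L_k\mathbf 1_F],\qquad\text{and}\qquad 2\,\mathbb E_0\gamma\le P_k\le4\,\mathbb E_0\gamma.$$
Under $\mathbb P_0$ and for $t\le k$, the set $F$ is conditionally independent of $(W_{t-1},z_t,y_t)$ given $W_t$. Hence
$$\mathbb E_0\,\mathrm{av}_x[\widetilde L_t\mathbf 1_F]=\mathbb E_0\,\mathrm{av}_x\big[L_{t-1}(1+\epsilon y_t\phi_x(z_t))\mathbf 1_F\big].$$
We iterate this identity from $t=k$ down to $1$, using $L_t\le\widetilde L_t$. Together with $P_k\ge2\,\mathbb E_0\gamma$, this gives
$$\mathbb E_0\gamma\le\epsilon\,\mathbb E_0[\gamma\Sigma],\qquad \Sigma=\sum_{t\le k}y_t\,\mathrm{av}_{x\in F}[L_{t-1}(x)\phi_x(z_t)].\tag{9}$$
We set $\Sigma=0$ if $F$ is empty. Always $|\Sigma|\le2K$. From now on we work under $\mathbb P_0$.

*Step 3: a uniform bound on squares.* For a multiset $G$ in $\mathcal X$, put $\xi_t^G(z)=\mathrm{av}_{x\in G}[L_{t-1}(x)\phi_x(z)]$ if step $t$ is not a query, and $\xi_t^G=0$ otherwise. Call a set $G$ *large* if $|G|\ge2^{-d}|\mathcal X|$. For large $G$ and $\xi=\xi_t^G$, Jensen's inequality and (7) give
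$$\|\xi\|_2^2\le2\Big(\mathrm{av}_{x\in G}\Big|\sum_z\xi(z)\phi_x(z)\Big|^d\Big)^{1/d}\le4d\,\|\xi\|_2.$$
Therefore
$$\mathrm{av}_z\,\xi_t^G(z)^2\le16d^2/Z.\tag{10}$$

Fix $u\in\{1,\frac12,\dots,2^{-d}\}$ and let $r=128d/u^2$. For a tuple $R\in\mathcal X^r$, define
$$N_R=\#\{t\le k:|\xi_t^R(z_t)|>u/2\},\qquad \bar N_R=\sum_{t\le k}\mathrm{av}_z\,\mathbf 1\{|\xi_t^R(z)|>u/2\}.$$
The function $\xi_t^R$ is determined before $z_t$ is drawn, so $\mathbb E_0\exp(N_R-2\bar N_R)\le1$. With probability at least $1-(d+1)e^{-d}$, all $u$ and $R$ therefore satisfy
$$N_R\le2\bar N_R+r\ln|\mathcal X|+d.\tag{11}$$

Fix a run on which (11) holds, and fix a large $G$. Draw the entries of $R$ independently and uniformly from $G$. Let $I_t(z)$ indicate that $|\xi_t^R(z)-\xi_t^G(z)|>u/4$. By Hoeffding's inequality, $I_t(z)$ has mean at most $2e^{-d}$. Since $4Ke^{-d}<1$, some $R$ satisfies
$$\sum_t\big(I_t(z_t)+\mathrm{av}_zI_t(z)\big)<1.$$
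For this $R$, every $t$ with $|\xi_t^G(z_t)|>u$ is counted by $N_R$. Also $\bar N_R\le1+256d^2K/(Zu^2)$, by (10) and Markov's inequality. Hence (11) gives
$$\#\{t\le k:|\xi_t^G(z_t)|>u\}\le Cd^3(1+K/Z)/u^2.$$
We sum over $u$, using $|\xi_t^G|\le2$ and $K4^{-d}\le1$. Simultaneously for all large $G$,
$$\sum_{t\le k}\xi_t^G(z_t)^2\le\Gamma:=Cd^4(1+K/Z).\tag{12}$$

*Step 4: bounding $\Sigma$.* If each $a_t$ is determined before $y_t$ is drawn, then
$$\mathbb E_0\exp\Big(\theta\sum_ty_ta_t-\frac{\theta^2}2\sum_ta_t^2\Big)\le1\qquad\text{for every }\theta.$$
Apply this with $a_t=\xi_t^G(z_t)$ to each of the at most $2^M$ possible values $G$ of $F$. By (12), outside a further event of probability $e^{-d}$, the non-query steps contribute at most $\sqrt{2\Gamma(M+d)}$ to $\Sigma$ whenever $F$ is large.

Next apply it to each $x$, with $a_t=L_{t-1}(x)\phi_x(z_t)$ on queries and $a_t=0$ otherwise. Here $\sum_ta_t^2\le4m$. Outside an event of probability $e^{-d}$, all these sums are at most $\sqrt{8m(\ln|\mathcal X|+d)}$, and so is their average over $F$.

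The total failure probability is at most $(d+3)e^{-d}\le2^{-d}$. On the remaining runs, either $\gamma<2^{-d}$ or
$$\Sigma\le C\sqrt{d^5\big(M(1+K/Z)+m\big)}\le\frac1{2\epsilon},$$
provided that $c_0$ is small enough. Now (9) gives $\mathbb E_0\gamma\le\frac12\mathbb E_0\gamma+4K2^{-d}$, so $P_k\le32K2^{-d}$. Summing over $k$ and using $K\le2^{d/5}$ bounds the probability of exposure by $2^{-d/2}$. $\square$

## C Proofs of the Lower Bounds

The horizon is at most $3$, so we rescale rewards to $\{0,1\}$. This changes regret by a constant factor and preserves (1). Only the last stage gives a reward, and the baseline always has value $1/2$. In each construction $d=O(L)$.

In C.1 and C.2 we take $\epsilon^2=c_0d^{-5}/\big((M+1)(1+K/Z)\big)$. Then
$$K\epsilon\ge\tfrac12\sqrt{c_0}\,d^{-5/2}\sqrt{K\min\{K,Z\}/M}.\tag{13}$$

### C.1 Proof of Theorem 4.1(i)

Take the basic code on $\mathcal Z=[S]\times[A/2]$. The initial state has a single action, which leads to a uniform state $s\in[S]$. The actions there are pairs $(a,\sigma)\in[A/2]\times\{\pm1\}$. In the MDP $\mathcal M_x$, the mean reward is $(1+\epsilon\sigma\phi_x(s,a))/2$.

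The baseline is uniform. The policy $\pi^x$ draws $a$ uniformly and then draws $\sigma$ with mean $\phi_x(s,a)/2$. The class $\Pi=\{\pi_b\}\cup\{\pi^x\}_x$ satisfies Asm. 1 with $v=3$. In $\mathcal M_x$ we have $J^\star=J(\pi^x)=\frac12+\frac\epsilon4$.

Let $T$ be the first episode with $\pi_T\ne\pi_b$. Let $\mathcal M_0$ be the MDP in which all mean rewards are $1/2$, and let $p_0$ be the probability that $T\le K$ in $\mathcal M_0$. We claim that $p_0\le0.1$.

Draw $u$ uniformly from the unit sphere of the space of state–action functions that sum to zero over the actions at each state. Consider the MDP with mean rewards $\frac12+\eta u$, for small $\eta>0$. Its baseline value is still $1/2$. Condition (1) fails in this MDP if $T\le K$ and $\langle\pi_T-\pi_b,u\rangle<0$.

As $\eta\to0$, the law of the run converges in total variation to its law in $\mathcal M_0$, uniformly in $u$. In $\mathcal M_0$ the run is independent of $u$, and $\pi_T-\pi_b$ is a nonzero element of the same space. The failure event thus has limiting probability $p_0/2$. By assumption this is at most $0.05$, which proves the claim.

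Now simulate the algorithm by a stream learner without queries. Before episode $T$, turn the sample $((s,a),y)$ into a trajectory by drawing a fair sign $\sigma$ and giving the reward $(1+\sigma y)/2$. At episode $T$, set a flag bit and stop. This learner has $M+1$ bits. Up to episode $T$, it reproduces $\mathcal M_x$ under $\mathbb P$ and $\mathcal M_0$ under $\mathbb P_0$.

Lemma B.2, applied to the flag, gives $\mathbb P(T\le K)\le0.2+2^{-d/2}\le\frac14$. For some $x$, the algorithm therefore runs only the baseline with probability at least $3/4$. Its regret is then $K\epsilon/4$, and (13) completes the proof. $\square$

When $S=1$, one of the two actions $(1,\pm1)$ has value $\frac12+\frac\epsilon2>J^\star$. This justifies the remark about two-armed bandits in Sec. 4.

### C.2 Proof of Theorem 4.1(ii)

Take the product code $\phi_x(s,a,s')=\psi_x(s,a)\chi_x(s')$ on $\mathcal Z=[S]\times[A/2]\times[S/2]$. The first two stages have the same states and actions as in C.1. In $\mathcal M_x$, the action $(a,\sigma)$ at state $s$ leads to the state $(s',\sigma')\in[S/2]\times\{\pm1\}$ with probability
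$$\frac{1+\epsilon\sigma\sigma'\phi_x(s,a,s')}S.$$
At the third stage, actions with sign $+1$ give reward $1$, and the others give reward $0$.

The baseline is uniform. The policy $\pi^x$ always draws $a$ uniformly. Its sign has mean $\psi_x(s,a)/2$ at the second stage and mean $\sigma'\chi_x(s')/2$ at the third. Its trajectory probabilities are between $1/4$ and $9/4$ times those of the baseline. Hence $\Pi=\{\pi_b\}\cup\{\pi^x\}_x$ satisfies Asm. 1 with $v=9$.

Under every policy in $\Pi$, the triple $z=(s,a,s')$ is uniform. Given $z$, the sign $y=\sigma\sigma'$ has mean $\epsilon\phi_x(z)$ and is independent of $\sigma$. An episode can thus be simulated from one sample $(z,y)$ by drawing $\sigma$ from the policy and setting $\sigma'=\sigma y$. So a proper algorithm is a stream learner without queries. The same description shows that, in $\mathcal M_x$,
$$J(\pi^{x'})=\tfrac12+\tfrac14\,\mathbb E[\sigma y\,\chi_{x'}(s')]=\tfrac12+\tfrac\epsilon8\,\mathrm{av}_z\,\phi_x(z)\phi_{x'}(z).$$
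In particular $J^\star=\frac12+\frac\epsilon8$.

Write $J(\pi_k)=\frac12+\frac\epsilon8\zeta_k$. The number $\zeta_k\in[-1,1]$ is a function of $W_{k-1}$, $x$ and the seed. By (8), Lemma B.2 and $Z\ge512$,
$$\mathbb E|\zeta_k|\le2Z^{-1/2}+2^{-d/2}\le\tfrac18.$$
By Markov's inequality, for some $x$ we have $\sum_k|\zeta_k|\le K/2$ with probability at least $3/4$. On this event $R(K)\ge K\epsilon/16$, and (13) completes the proof. $\square$

### C.3 Proof of Theorem 4.2

Use the construction of C.1 with $A=2$ and $Z=10^4K^2$ states. For each of these states $s$, add an action at the initial state, the *probe* of $s$. It leads to one of two new states $y\in\{\pm1\}$, where $y$ has mean $\epsilon\phi_x(s)$. In the new states, every action has mean reward $(1-\epsilon)/2$. Policies in $\Pi$ never probe. The family consists of these MDPs for all $x$ and all $\epsilon\in(0,1]$.

*Upper bound using memory.* Apply Prop. 3.2 with $\delta=0.05$, stopping at the largest epoch that fits in $M$ bits. A trajectory takes $O(\log K)$ bits and the first epoch has size $O(\log^2K)$, so that epoch fits. The algorithm satisfies (1) for every $\alpha$ and has regret $\widetilde O(\sqrt K+K/\sqrt M)$.

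*Upper bound using slack.* Let $\alpha>0$. The bit that defines $\phi_x(s)$ is linear in the $d^2$ bits of $x$. So there is a fixed list of at most $d^2$ states whose signs determine $\phi_x$.

Put $\lambda=\ln(40Kd^2)$ and $D=9\lambda d^2$. Probe each listed state until the sum of its $j$ outcomes exceeds $\sqrt{2j\lambda}$ in absolute value, and record the sign of the sum. Afterwards run the resulting policy $\pi^x$. Delay the $t$-th probe, by running the baseline, until the episode index is at least $\sqrt{Dt}/\alpha$. This algorithm uses $O(d^2)$ bits.

By Hoeffding's inequality, with probability at least $0.95$ all partial sums are within $\sqrt{2j\lambda}$ of their means. Then all recorded signs are correct, and there are at most $D/\epsilon^2$ probes. If $t$ probes have been made by episode $k$, the loss against the baseline is at most $t\epsilon/2\le\sqrt{Dt}/2\le\alpha k/2$. So (1) holds.

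The $t$-th probe occurs by episode $t+\sqrt{Dt}/\alpha$. Probing therefore lasts at most $\min\{K,D/\epsilon^2\}+D/(\alpha\epsilon)$ episodes, each with regret at most $\epsilon$. Hence $R(K)\le\sqrt{DK}+D/\alpha$.

*Lower bound.* Consider an algorithm that satisfies both (1) and $R(K)\le R$ with probability at least $0.95$. Let $p_k$ be the probability that $\pi_k$ probes. Let $f_k(s)$ be the mean of its sign at state $s$, and put $\zeta_k=\mathrm{av}_s\,f_k(s)\phi_x(s)$. Then
$$J(\pi_k)-\tfrac12\le\tfrac\epsilon2\big(|\zeta_k|-p_k\big).\tag{14}$$
In particular, $\sum_{k\le K}|\zeta_k|\le1$ implies $R(K)\ge K\epsilon/4-\epsilon/2\ge K\epsilon/8$.

The algorithm is a stream learner whose queries are its probes. The reward after a probe does not depend on $x$, so it can be drawn from the seed.

First take $\epsilon=0.1/\sqrt K$. By (8), $\mathbb P_0(\sum_k|\zeta_k|>1)\le0.01$. The KL divergence of $\mathbb P$ from $\mathbb P_0$ is at most $K\epsilon^2$, so Pinsker's inequality gives $\mathbb P(\sum_k|\zeta_k|>1)\le0.1$. Hence $R\ge\sqrt K/80$.

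Next take
$$\epsilon=c_1d^{-5}\min\Big\{\frac1{\sqrt M},\frac1{\alpha K}\Big\},\qquad m=\lceil20(1+\alpha K/\epsilon)\rceil.$$
Halt the algorithm after its $m$-th probe, and set $\zeta_k=p_k=0$ afterwards. The counter adds at most $d$ bits. For a small absolute constant $c_1$, Lemma B.2 applies to the halted algorithm. With (8), it gives
$$\mathbb E\sum_k|\zeta_k|\le K\big(2Z^{-1/2}+2^{-d/2}\big)\le0.05.$$
So with probability at least $0.9$, the halted run has $\sum_k|\zeta_k|\le1$, and the full run satisfies (1) and $R(K)\le R$. On this event, (14) gives $\sum_kp_k\le1+\alpha K/\epsilon\le m/20$.

The expected number of probes made in episodes $k$ with $\sum_{l\le k}p_l\le m/20$ is at most $m/20$. These probes therefore number $m$ with probability at most $0.05$. Thus, with probability at least $0.85$, the event above holds and the algorithm is never halted. It follows that
$$R\ge\frac{K\epsilon}8=\frac{c_1}{8d^5}\min\Big\{\frac K{\sqrt M},\frac1\alpha\Big\}.$$
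Together with $R\ge\sqrt K/80$, this proves the theorem. $\square$
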